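\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Res}{Res}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Low-rank recovery from continuous measurements]{\textbf{Stable low-rank matrix recovery from the minimal number of continuous measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It can take $4sN-4s^2$ linear measurements to determine every real $N\times N$ matrix of rank at most $s$, which for small $s$ is about twice the number of degrees of freedom. For sparse vectors the analogous factor of two persists for all continuous measurements. We prove that for matrices it does not: when $s=o(N)$, the minimal number of continuous measurements is $(3+o(1))sN$. Maps of the form $X\mapsto\cA|X|+\cB X$, with $\cA$ and $\cB$ linear, allow stable and robust recovery from $(3+\varepsilon)sN$ measurements, with constants depending only on $\varepsilon$. The matching lower bound applies to every continuous map, even if only approximate recovery is required. For arbitrary $s\le N/2$ we determine the minimal number within a factor of $12/11+o(1)$.
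\end{abstract}

\maketitle

\section{Introduction}

How many numbers must be recorded about a matrix in order to reconstruct it, if its rank is known to be small? Let $M_N$ be the space of real $N\times N$ matrices, and let $\Sigma_s\subset M_N$ consist of those of rank at most $s$, where $1\le s\le N/2$. We look for a measurement map $F:M_N\to\R^m$ and a reconstruction map $\Delta:\R^m\to M_N$ with $\Delta(F(X))=X$ on $\Sigma_s$. Since data are only approximately of low rank and measurements are noisy, we would also like the scheme to be \emph{stable}, in the sense that
\begin{equation}\label{eq-stable}
\n{X-\Delta(F(X)+e)}_{S_2}\le C\big(s^{-1/2}\rho_s(X)_{S_1}+\n{e}_{\ell_2}\big)
\end{equation}
for all $X\in M_N$ and $e\in\R^m$. Here $S_p$ is the Schatten $p$-norm and $\rho_s(X)_{S_1}$ is the $S_1$-distance from $X$ to $\Sigma_s$.

For linear $F$ the order of magnitude of $m$ is understood. Cand\`es and Plan \cite{CP} showed that $O(sN)$ measurements suffice. Ch\'avez-Dom\'{\i}nguez and Kutzarova \cite{CK} characterized the stability of nuclear norm minimization through Gelfand widths of Schatten balls and computed such widths; see \cite{HPV,PS,Pr} for later extensions. They ended by observing that, in contrast with the vector case, the widths demand nothing beyond the information-theoretic limit of order $sN$. This paper is about the value of that limit, and about whether it can be approached stably. Eldar, Needell and Plan \cite{ENP} proved that $4s(N-s)$ linear measurements suffice for exact recovery. Xu \cite{Xu} proved that this many are necessary when $N-s$ is a power of two, although one can be saved when $(N,s)=(4,1)$. As $\Sigma_s$ has dimension $s(2N-s)$, this is about two measurements per degree of freedom.

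It is natural to attribute the factor of two to topology, as in Whitney's embedding theorem, and to expect it for every continuous $F$. Continuous measurement maps are the setting of the manifold widths of DeVore, Howard and Micchelli \cite{DHM}, and of their stable version \cite{CDPW}. For $s$-sparse vectors the expectation is correct: $2s$ linear measurements suffice, and $2s$ continuous ones are needed (see Section \ref{sec-linear}). It is also correct to leading order for pure quantum states, where Heinosaari, Mazzarella and Wolf \cite{HMW} derived lower bounds from nonembedding theorems; see \cite{KVW} for higher rank.

We show that it is false for general low-rank matrices, and we find the right factor. Let $m(N,s)$ be the least $m$ for which there is a continuous injection $\Sigma_s\to\R^m$. Our main result, Theorem \ref{thm-main}, is that
\begin{equation}\label{eq-intro}
(1-o(1))\,(3sN-2s^2)\le m(N,s)\le 3sN-\tfrac32s^2+\tfrac12s+1
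\end{equation}
as $N\to\infty$, uniformly in $1\le s\le N/2$. Thus for $s=o(N)$ the limit is three halves of a measurement per degree of freedom. Moreover, exceeding the upper bound by a factor $1+\varepsilon$ gives \eqref{eq-stable} with $C$ depending only on $\varepsilon$. The measurement map is
$$
F(X)=\cA|X|+\cB X,\qquad |X|=(X^TX)^{1/2},
$$
where $\cA$ and $\cB$ are Gaussian and $\cB$ is smaller than $\cA$ by a constant factor.

The reason for the saving is visible in rank one. Write $X=yx^T$ with $x$ a unit vector, so that $|X|=\n{y}xx^T$. If $F(X)=F(X')$, the dominant term forces $x'$ to be close to $\pm x$, say to $x$. To first order the comparison then involves only the three vectors $x$, $x-x'$ and $y-y'$, whereas $X-X'$ involves four. This is the classical device of embedding a vector bundle near an embedded copy of its base. The difficulty is to apply it uniformly across the singularities of $\Sigma_s$, with constants free of the dimension.

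The lower bound is a theorem of Borsuk--Ulam type. For large rank we use divisibility by $2$ in $K$-theory, an idea from the nonembedding theorems of Atiyah and Hirzebruch \cite{AH} and Mayer \cite{Ma}; see \cite{Ca} for $K$-theory applied to linear spaces of matrices. This leads to Hankel determinants whose $2$-adic size we control by an auxiliary Wronskian, in the manner of Osgood \cite{Os} and Steinmetz \cite{St}. That argument is not sharp for a fixed odd rank. There we use Morava $E$-theory, following the approach of Astey \cite{As} and Davis \cite{Da} to nonimmersions of projective spaces through Brown--Peterson theory.

Section \ref{sec-prelim} collects notation and the known results we use. Section \ref{sec-upper} constructs the stable scheme. Section \ref{sec-hankel} contains the technical estimate for Hankel minors. The last section proves \eqref{eq-intro} and compares it with the linear theory.

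\section{Notation and preliminaries}\label{sec-prelim}

We write $S_\infty$ for the operator norm, $\n{\cdot}$ for the Euclidean norm, and $X_{[t]}$ for a truncation of $X$ to its $t$ largest singular values. Projections are orthogonal, and $Q^\perp=I-Q$. Note that $\n{XQ}_{S_2}=\n{|X|Q}_{S_2}$. Araki and Yamagami \cite{AY} proved that
\begin{equation}\label{eq-AY}
\n{|X|-|Y|}_{S_2}\le\sqrt2\n{X-Y}_{S_2}.
\end{equation}
The letters $C,C_0,C_1,\dots$ denote universal constants. We write $\nu(a)$ for the exponent of $2$ in an integer $a$, with $\nu(0)=\infty$. For an integer polynomial, $\nu$ is the minimum over the coefficients. Finally, we put
$$
d(N,s):=3sN-s^2-\binom s2=\tfrac32s(2N-s)+\tfrac12s.
$$

\subsection{Gaussian maps and nets}

A linear map $\cG$ from a Euclidean space to $\R^m$ is \emph{Gaussian} if its entries are independent centered normal variables of variance $1/m$. The lower tail of the $\chi^2$ distribution gives
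\begin{equation}\label{eq-smallball}
\mathbb P\big(\n{\cG\xi}\le\tau\n{\xi}\big)\le(2\tau)^m\qquad(\xi\ne0,\ \tau>0).
\end{equation}
The $S_2$-unit ball of $\Sigma_k$ has Gaussian width at most $2\sqrt{kN}$. By Chevet's inequality \cite[Sec. 8.7]{Ve} and Markov's inequality, if $m\ge tN$ then a Gaussian map $\cA:M_N\to\R^m$ satisfies
\begin{equation}\label{eq-upperRIP}
\n{\cA Y}\le C_0\n{Y}_{S_2}\qquad\text{whenever }\rank Y\le5t
\end{equation}
with probability at least $7/8$. Splitting the singular values into consecutive blocks of length $t$, one deduces from \eqref{eq-upperRIP} that
\begin{equation}\label{eq-blocks}
\n{\cA Y}\le C_0\big(\n{Y}_{S_2}+t^{-1/2}\n{Y}_{S_1}\big)\qquad\text{for all }Y\in M_N.
\end{equation}

By a theorem of Szarek \cite{Sz}, the projections of rank $\ell$ on $\R^N$ have a $\delta$-net in operator norm of cardinality at most $(C/\delta)^{\ell(N-\ell)}$, for $0<\delta<1$. Two projections at distance at most $\delta<1$ are conjugate by an orthogonal matrix $O$ with $\n{O-I}_{S_\infty}\le2\delta$, namely the rotation through the principal angles.

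\subsection{Euler classes}

We use two $2$-periodic equivariant cohomology theories $h_G^*$. In both, a complex representation $V$ of $G$ has an Euler class $e(V)\in h_G^0(\mathrm{pt})$, and $e(V\oplus V')=e(V)e(V')$. If $S(V)$ is the unit sphere of any invariant norm on $V$ and $\mathcal X$ is a compact $G$-manifold, the Gysin sequence gives an exact sequence
\begin{equation}\label{eq-gysin}
0\to h_G^i(\mathcal X)/e(V)\to h_G^i(\mathcal X\times S(V))\to\ker\big(e(V)\text{ on }h_G^{i+1}(\mathcal X)\big)\to0.
\end{equation}
If there is a continuous $G$-map $\mathcal X\to W\setminus\{0\}$, then $e(W)$ vanishes in $h_G^0(\mathcal X)$.

The first theory is equivariant $K$-theory \cite{Se}. Here $K_G^0(\mathrm{pt})$ is the representation ring, $K_G^1(\mathrm{pt})=0$, and a character $z$ has Euler class $1-z$, up to a unit.

The second is $h_G^*(\mathcal X)=E^*(EG\times_G\mathcal X)$, where $G=(\Z/2)^{s+1}$ and $E$ is Morava $E$-theory of height $s+1$ at the prime $2$. Its coefficient ring $E^0$ is a power series ring in $s$ variables over the $2$-adic integers. The Euler class of a product of characters is given by a formal group law $x+_Ey=x+y+xy(\cdots)$. Let $\chi_0,\dots,\chi_s$ be the basic characters of $G$, and let $x_i=e(\chi_i)$. We need only the following facts.

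\begin{theorem}\label{thm-morava}
\begin{enumerate}[(a)]
\item \cite[Sec. 5]{HKR} $E^1(BG)=0$, and
$$\Lambda:=E^0(BG)=E^0[[x_0,\dots,x_s]]/(x_i+_Ex_i:0\le i\le s)$$
is a finite free $E^0$-module.
\item \cite[Prop. 4.3]{Dr} The quotient $R=\Lambda/J$ that classifies level-$2$ structures is finite and flat over $E^0$. It is a regular local ring, and $x_0,\dots,x_s$ is a regular system of parameters.
\end{enumerate}
\end{theorem}

In particular $R$ is a domain, and $2$ is a nonzero element of its maximal ideal $\mathfrak m$. The Euler class of a nontrivial character is nonzero in $R$, since it is nonzero modulo $\mathfrak m^2$. Over the fraction field of $E^0$, the ring $\Lambda$ becomes the coordinate ring of a finite group scheme in characteristic zero, so $\Lambda$ is reduced. The prime $J$ is minimal because $\dim R=\dim\Lambda$. Choosing an element of all the other minimal primes that is not in $J$, we obtain
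\begin{equation}\label{eq-omega}
\omega\in\Lambda\setminus J\quad\text{with}\quad\omega J=0.
\end{equation}

\section{Stability of low-rank matrix recovery through nonlinear measurements}\label{sec-upper}

In this section we prove the upper bound in its stable form. The last two steps of the proof are standard: the net argument is as in \cite{CP,ENP}, and Kirszbraun's theorem is used as in \cite{CDPW}. The saving comes from the first step.

\begin{theorem}\label{thm-stable}
Let $0<\varepsilon\le1$, $1\le s\le N/2$ and $m\ge(1+\varepsilon)d(N,s)$. There are linear maps $\cA,\cB:M_N\to\R^m$ such that $F(X)=\cA|X|+\cB X$ satisfies
\begin{equation}\label{eq-bilip}
e^{-C/\varepsilon}\n{X-Y}_{S_2}\le\n{F(X)-F(Y)}\le C\n{X-Y}_{S_2}\qquad(X,Y\in\Sigma_s).
\end{equation}
Moreover, there is an $e^{C/\varepsilon}$-Lipschitz map $\Delta:\R^m\to M_N$ for which \eqref{eq-stable} holds with constant $e^{C/\varepsilon}$.
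\end{theorem}

\begin{proof}
Let $\delta\in(0,1/2)$ be chosen below, and put
$$
\kappa=\varepsilon/6,\qquad t=s+\lfloor\kappa s\rfloor,\qquad b=\lfloor\kappa t\rfloor,\qquad\eta=\kappa\delta^2/5.
$$
Then $t\le2N/3$ and $m\ge d(N,s)\ge2sN\ge tN$. Give $M_N\oplus M_N$ its Euclidean norm. Let $K$ be the set of pairs $(H,Z)$ with $H$ symmetric for which there is a projection $Q$ of some rank $\ell\le t$ such that
$$
Z=ZQ\qquad\text{and}\qquad\rank(Q^\perp HQ^\perp)\le2(t-\ell)+b.
$$

\textbf{STEP 1:} If $X,Y\in\Sigma_t$ and $H=|X|-|Y|$ has $\n{H}_{S_2}\le1$, then $(H,\eta(X-Y))$ is within $2\delta$ of $K$.

Put $h=(\kappa t)^{-1/2}$, $\theta=\delta t^{-1/2}$ and $T=h+h^2/\theta$, so that $T\sqrt t\le2/(\kappa\delta)$. Let $Q$ be the spectral projection of $|X|$ for $(T,\infty)$, and let $\ell\le t$ be its rank. Then
$$
\n{XQ^\perp}_{S_2}\le T\sqrt t,\qquad\n{YQ^\perp}_{S_2}=\n{(|X|-H)Q^\perp}_{S_2}\le T\sqrt t+1.
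$$
Hence $Z=\eta(X-Y)$ satisfies $\n{Z-ZQ}_{S_2}\le\delta$.

The matrix $Q^\perp|X|Q^\perp$ has rank at most $t-\ell$. We show that nearly the same is true of $Q^\perp|Y|Q^\perp$. At most $b$ eigenvalues of $H$ exceed $h$ in modulus. So the range of $Q$ has a subspace $V_1$ of dimension at least $\ell-b$ on which $\n{Hx}\le h\n{x}$. Let $V_2\subset\ker Q$ be the spectral subspace of $Q^\perp|Y|Q^\perp$ for $(\theta,\infty)$. If $x\in V_1$ and $y\in V_2$ are not both zero, then $\pair{|X|x}{y}=0$ and
\begin{align*}
\pair{|Y|(x+y)}{x+y}&=\pair{|X|x}{x}-\pair{Hx}{x}-2\pair{Hx}{y}+\pair{|Y|y}{y}\\
&>\frac{h^2}{\theta}\n{x}^2-2h\n{x}\n{y}+\theta\n{y}^2\ge0.
\end{align*}
Thus $|Y|$ is positive definite on $V_1\oplus V_2$, and so $\dim V_2\le t-\ell+b$.

Let $H_0$ be the part of $Q^\perp|Y|Q^\perp$ with eigenvalues at most $\theta$. It has rank at most $t$, so $\n{H_0}_{S_2}\le\delta$. Also $Q^\perp(H+H_0)Q^\perp$ has rank at most $(t-\ell)+\dim V_2$. Therefore $(H+H_0,ZQ)\in K$, which proves the claim.

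\textbf{STEP 2:} A net for $K$.

For $\ell\le t$ put $k=\min\{2(t-\ell)+b,\,N-\ell\}$. The set $K$ is the union of the linear spaces
$$
V(Q,P)=\{(H,Z):H=H^T,\ Z=ZQ,\ Q^\perp HQ^\perp=PHP\},
$$
where $Q$ and $P$ are projections of ranks $\ell$ and $k$ with $QP=0$. Each has dimension $2\ell N-\binom\ell2+\binom{k+1}2$. Take a $\delta$-net of projections $Q_0$. For each of them take a $\delta$-net of projections $P_0$ inside $\ker Q_0$, and for each pair take a $\delta$-net of the ball of radius $2$ in $V(Q_0,P_0)$. Let $\mathcal N\subset K$ be the union of these last nets, over all $\ell$.

Composing two rotations, we can conjugate any $(Q,P)$ to some $(Q_0,P_0)$ by an orthogonal $O$ with $\n{O-I}_{S_\infty}\le4\delta$. The isometry $(H,Z)\mapsto(OHO^T,ZO^T)$ maps $V(Q,P)$ onto $V(Q_0,P_0)$. Hence every point of $K$ of norm at most $2$ is within $17\delta$ of $\mathcal N$.

A given $\ell$ contributes at most $(C/\delta)^{d_\ell}$ points, where
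$$
d_\ell=\ell(N-\ell)+k(N-\ell-k)+2\ell N-\binom\ell2+\binom{k+1}2\le d(N,\ell)+k(N-\ell).
$$
With $j=t-\ell\le\frac23(N-\ell)$ we have
$$
d(N,t)-d(N,\ell)=j\big(3(N-\ell)-\tfrac32j+\tfrac12\big)\ge2j(N-\ell).
$$
Thus $d_\ell\le d(N,t)+bN$. Since $d(N,t)\le(t/s)d(N,s)$ and $bN\le2\kappa sN$, we get
$$
d_\ell\le(1+2\kappa)d(N,s)\le(1-\varepsilon/3)m.
$$
Consequently $|\mathcal N|\le C^m\delta^{-(1-\varepsilon/3)m}$.

\textbf{STEP 3:} The measurement map.

Let $\cA,\cA'$ be independent Gaussian maps, and put $\cB=\eta\cA'$ and $\cG(H,Z)=\cA H+\cA'Z$. Then
$$
F(X)-F(Y)=\cG\xi,\qquad\xi:=\big(|X|-|Y|,\ \eta(X-Y)\big).
$$
With probability at least $3/4$, both $\cA$ and $\cA'$ satisfy \eqref{eq-upperRIP}. Put $C_1=38C_0$. By \eqref{eq-smallball}, the probability that $\n{\cG\xi_0}\le2C_1\delta$ for some $\xi_0\in\mathcal N$ of norm at least $1/2$ is at most
$$
|\mathcal N|(8C_1\delta)^m\le(C_2\delta^{\varepsilon/3})^m.
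$$
Take $\delta=e^{-C_3/\varepsilon}$, with $C_3$ so large that this is below $1/2$ and $19\delta\le1/2$. Fix $\cA$ and $\cA'$ outside both exceptional events.

Let $X\ne Y$ lie in $\Sigma_t$. By positive homogeneity we may assume $\n{\xi}=1$. Steps 1 and 2 give $\xi_0\in\mathcal N$ with $\n{\xi-\xi_0}\le19\delta$. The components of $\xi$ have rank at most $2t$, and those of $\xi_0$ have rank at most $2t+b\le3t$. Hence $\n{\cG(\xi-\xi_0)}\le C_1\delta$, and so $\n{\cG\xi}\ge C_1\delta$. This proves
$$
\n{F(X)-F(Y)}\ge C_1\delta\eta\n{X-Y}_{S_2}\qquad(X,Y\in\Sigma_t).
$$
The upper estimate in \eqref{eq-bilip} follows from \eqref{eq-AY} and \eqref{eq-upperRIP}.

\textbf{STEP 4:} The reconstruction map.

By Kirszbraun's theorem, $F^{-1}:F(\Sigma_t)\to M_N$ extends to a map $\Delta$ on $\R^m$ with Lipschitz constant $L=(C_1\delta\eta)^{-1}$. Given $X\in M_N$, let $Y=X-X_{[t]}$. Then $|X|=|X_{[t]}|+|Y|$, so $F(X)=F(X_{[t]})+F(Y)$. By \eqref{eq-blocks},
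$$
\n{X-\Delta(F(X)+e)}_{S_2}\le\n{Y}_{S_2}+2LC_0\big(\n{Y}_{S_2}+t^{-1/2}\n{Y}_{S_1}\big)+L\n{e}.
$$
Finally, $\n{Y}_{S_1}\le\rho_s(X)_{S_1}$ and $\n{Y}_{S_\infty}\le\rho_s(X)_{S_1}/(t-s+1)$. Hence $\n{Y}_{S_2}\le(\kappa s)^{-1/2}\rho_s(X)_{S_1}$, and \eqref{eq-stable} follows.
\end{proof}

\section{A $2$-adic estimate for Hankel minors}\label{sec-hankel}

This section supplies the arithmetic needed for the lower bound. We begin with an elementary estimate for Wronskians, related to the bounds of Dwork and Robba \cite{DR}.

\begin{lemma}\label{lem-wronskian}
If $\phi_1,\dots,\phi_K\in\Z[v]$ have degree at most $D\ge1$ and are linearly independent modulo $2$, then $\nu(\Wr(\phi_1,\dots,\phi_K))\le K^2(K+\log_2D)$.
\end{lemma}

\begin{proof}
We use induction on $K$, the case $K=1$ being clear. Let $\mathcal L$ be the lattice spanned by $\phi_2,\dots,\phi_K$, and put $T\psi=\phi_1\psi'-\phi_1'\psi$. We claim that $\nu(T\psi)\le\log_2D$ for $\psi\in\mathcal L\setminus2\mathcal L$.

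Suppose $T\psi\equiv0\pmod{2^j}$ with $j\ge1$. In the Laurent series ring $(\Z/2^j)((v))$ the element $\phi_1$ is a unit, since it is a unit modulo $2$. The series $\psi/\phi_1=\sum a_iv^i$ has derivative zero, so $2^j$ divides $i$ whenever $a_i$ is odd. Modulo $2$, the series $(\psi-a_0\phi_1)/\phi_1$ is nonzero, and its order $i$ satisfies $0<|i|\le D$. Thus $2^j\le D$, as claimed.

By the Smith normal form, after changing the basis of $\mathcal L$ we have $T\phi_i=d_i\psi_i$ for $i\ge2$. Here the $\psi_i\in\Z[v]$ have degree at most $2D$ and are independent modulo $2$, and $\nu(d_i)\le\log_2D$ by the claim. The identity
$$
\phi_1^{K-2}\Wr(\phi_1,\dots,\phi_K)=\Wr(T\phi_2,\dots,T\phi_K)
$$
and Gauss's lemma bound the required valuation by
$$(K-1)\log_2D+(K-1)^2(K+\log_2D)\le K^2(K+\log_2D).\qedhere$$
\end{proof}

Put $w=v(1+v)$, so that $\Z[[v]]=\Z[[w]]$.

\begin{proposition}\label{prop-hankel}
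Let $n\le N/2$, let $\beta\le N$ be odd, and let $2\le2r\le\min\{n,\beta\}$. Define integers $c_j$ by $(1+v)^{-\beta}=\sum_jc_jw^j$, with $c_j=0$ for $j<0$. There are positive integers $t,L\le CN^{3/4}$ such that the matrix
$$
(c_{n-1-i-j})_{0\le i<r,\ 0\le j<r+t}
$$
has an $r\times r$ minor of valuation at most $rL$.
\end{proposition}

\begin{proof}
Put $k=\lceil N^{1/4}\rceil$, $K=2k+1$ and $t=\lceil n/k\rceil+k+1$. Let $L$ be the least integer exceeding $K^2(K+\log_2((k+1)N))$.

Suppose that there is no such minor. By the Smith normal form, an integer combination of the rows, with coefficients not all even, vanishes modulo $2^L$. This means that there are $P,Q\in\Z[w]$ with $Q\not\equiv0\pmod2$, $\deg Q<r$ and $\deg P<n-r-t$, such that
$$
Q\,(1+v)^{-\beta}\equiv P\pmod{2^L,\ w^n}.
$$
Note that $P\not\equiv0\pmod2$, because $\deg Q<n$.

Let $p,q\in\Z[v]$ be obtained from $P,Q$ by substituting $w=v(1+v)$, and put $x=(1+v)^\beta$ and $y=(-v)^\beta$. The involution $v\mapsto-1-v$ fixes $p$ and $q$ and exchanges $x$ and $y$. Hence, modulo $2^L$,
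\begin{equation}\label{eq-contact}
v^n\mid q-xp\qquad\text{and}\qquad(1+v)^n\mid q-yp.
\end{equation}
Consider the $K$ polynomials
\begin{equation}\label{eq-family}
q\,x^iy^{k-1-i}\quad(0\le i<k),\qquad p\,x^iy^{k-i}\quad(0\le i\le k).
\end{equation}

We claim that they are independent modulo $2$. Work over $\overline{\mathbb F}_2$. Since $\beta$ is odd, every nonzero linear form in $x,y$ has degree at least $\beta-1$ in $v$. A nontrivial relation would read $qR_1(x,y)=pR_2(x,y)$, with nonzero binary forms satisfying $\deg R_2=\deg R_1+1$. After cancellation we may assume that the forms are coprime. Let $ax+by$ be a linear factor of $R_2$. Since $x$ and $y$ have no common zero, $ax+by$ and $R_1(x,y)$ are coprime as polynomials in $v$. Hence $ax+by$ divides $q$. This is impossible, because $\deg q\le2r-2<\beta-1$.

The polynomials \eqref{eq-family} have degree at most $(k+1)N$. By Lemma \ref{lem-wronskian}, their Wronskian $\mathcal W$ is nonzero modulo $2^L$.

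On the other hand, replacing $q$ by $q-xp$ in \eqref{eq-family} does not change $\mathcal W$. By \eqref{eq-contact}, the orders at $v=0$ of the resulting polynomials, taken modulo $2^L$, add up to at least $kn+\beta k^2$. So $\mathcal W$ is divisible modulo $2^L$ by $v^M$, where
$$
M=kn+\beta k^2-\binom K2.
$$
In the same way it is divisible by $(1+v)^M$. These two polynomials are comaximal, so $\mathcal W$ is divisible by their product, which is monic of degree $2M$. But
\begin{align*}
\deg\mathcal W&\le k\deg q+(k+1)\deg p+2\beta k^2-\binom K2\\
&\le2k(n-t)+2n+2\beta k^2-\binom K2<2M,
\end{align*}
since $2kt>2n+k(2k+1)$. Thus $\mathcal W\equiv0\pmod{2^L}$, a contradiction.
\end{proof}

\section{The minimal number of continuous measurements}

We can now state the main theorem precisely.

\begin{theorem}\label{thm-main}
For all $1\le s\le N/2$ we have $m(N,s)\le d(N,s)+1$. Conversely, for every $\varepsilon>0$ there is $N_\varepsilon$ with the following property. If $N\ge N_\varepsilon$, $1\le s\le N/2$ and
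$$
m<(1-\varepsilon)(3sN-2s^2),
$$
then for every continuous $F:\Sigma_s\to\R^m$ there are $X,X'\in\Sigma_s$ with
\begin{equation}\label{eq-collision}
F(X)=F(X'),\qquad\n{X}_{S_\infty},\n{X'}_{S_\infty}\le1,\qquad\n{X-X'}_{S_\infty}\ge\tfrac12.
\end{equation}
In particular, $m(N,s)=(3+o(1))sN$ as $s/N\to0$.
\end{theorem}

Call a continuous map $F:\Sigma_s\to\R^m$ \emph{separating} if no pair satisfies \eqref{eq-collision}. Both of our lower bounds use the same construction. For $U,Y,Y'\in\R^{N\times s}$ put
$$
X_\pm=\tfrac14(U\pm Y)(U\pm Y')^T,\qquad\Phi(U,Y,Y')=F(X_+)-F(X_-).
$$
The map $\Phi$ is odd in $(Y,Y')$. It is unchanged when $U$, $Y$ and $Y'$ are multiplied on the right by the same orthogonal matrix. Spheres in the variable $(Y,Y')$ will refer to the norm $\max\{\n{Y}_{S_\infty},\n{Y'}_{S_\infty}\}$.

\begin{lemma}\label{lem-test}
If $F$ is separating, $U^TU=I$, $U^TY=0$ and $(Y,Y')$ has norm one, then $\Phi(U,Y,Y')\ne0$.
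\end{lemma}

\begin{proof}
The matrices $X_\pm$ lie in $\Sigma_s$ and have operator norm at most one. Their difference $D=\frac12(YU^T+UY'^T)$ satisfies $U^TD=\frac12Y'^T$ and $(I-UU^T)DU=\frac12Y$. Hence $\n{D}_{S_\infty}\ge\frac12$.
\end{proof}

From now on we put $\mu=\lceil m/2\rceil$ and regard $\Phi$ as taking values in $\C^\mu$.

\subsection{Lower bounds for large rank}

\begin{proposition}\label{prop-large}
If $1\le s\le N/2$ and $F:\Sigma_s\to\R^m$ is separating, then
$$
m\ge3sN-2s^2-C(sN^{3/4}+N).
$$
\end{proposition}

\begin{proof}
Put $n=\lfloor N/2\rfloor-1$. A separating map remains separating when restricted to smaller rank. Lowering $s$ by at most $2$ changes the asserted bound by $O(N)$, so we may assume $s=2r$ with $2\le2r\le n$. Let $\beta\in\{n,n+1\}$ be odd, and put $\gamma=n+\beta\le N-1$.

\textbf{STEP 1:} A relation in $K$-theory.

Regard consecutive pairs of columns of $U,Y,Y'$ as the real and imaginary parts of vectors $u_i,y_i,y_i'\in\C^N$, for $1\le i\le r$. Let $G=(S^1)^r\times\Z/2$, with basic characters $z_1,\dots,z_r,\sigma$. It acts on $u_i$ by $z_i$, and on $y_i$ and $y_i'$ by $\sigma z_i$. Let $\mathcal X$ be the product of the $r$ spheres $\n{u_i}^2=2$ and the unit sphere in $(Y,Y')$.

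Write $u\cdot y$ for the complex bilinear dot product. On $\mathcal X$, the conditions $U^TU=I$ and $U^TY=0$ are equivalent to the vanishing of
$$
u_i\cdot u_j\ \ (i\le j),\qquad u_i\cdot\bar u_j\ \ (i<j),\qquad u_i\cdot y_j,\ \ \bar u_i\cdot y_j\ \ (\text{all }i,j).
$$
These functions transform by $z_iz_j$, $z_i/z_j$, $\sigma z_iz_j$ and $\sigma z_j/z_i$, respectively, and $\Phi$ transforms by $\sigma$. By Lemma \ref{lem-test}, together they form a nowhere vanishing $G$-map from $\mathcal X$ to a representation $W$. So $e(W)$ vanishes on $\mathcal X$.

The Euler classes $(1-z_i)^N$ of the first $r$ spheres form a regular sequence in the representation ring. By \eqref{eq-gysin}, $e(W)$ therefore lies in the ideal generated by them and by $\prod_i(1-\sigma z_i)^{2N}$. Setting $\sigma=-1$, we find that
\begin{equation}\label{eq-Krelation}
2^\mu\prod_{i\le j}(1-z_iz_j)\prod_{i<j}(1-z_i/z_j)\prod_{i,j}(1+z_iz_j)(1+z_j/z_i)
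\end{equation}
lies in the ideal of $\Z[z_1^{\pm1},\dots,z_r^{\pm1}]$ generated by the $(1-z_i)^N$ and $\prod_i(1+z_i)^{2N}$.

\textbf{STEP 2:} A divisibility condition.

Put $\xi_i=z_i+z_i^{-1}-2$. Then $(1-z_i)^2=z_i\xi_i$ and $(1+z_i)^2=z_i(4+\xi_i)$, while
\begin{align*}
(1-z_iz_j)(1-z_i/z_j)&=z_i(\xi_i-\xi_j),\\
(1+z_iz_j)(1+z_j/z_i)&=z_j(4+\xi_i+\xi_j).
\end{align*}
Write $\mathsf V(\xi)=\prod_{i<j}(\xi_i-\xi_j)$. Multiplying \eqref{eq-Krelation} by $\prod_i(1-z_i^2)$, we obtain
\begin{multline*}
2^\mu\,\mathsf V(\xi)\prod_i\xi_i(4+\xi_i)\prod_{i,j}(4+\xi_i+\xi_j)\\
\in\Big(\xi_1^{n+1},\dots,\xi_r^{n+1},\ \prod_i(4+\xi_i)^{\gamma+1}\Big).
\end{multline*}
This holds already in $\Z[\xi_1,\dots,\xi_r]$, because the Laurent ring is free over that ring with a basis containing $1$.

Divide by $\prod_i(4+\xi_i)^{\gamma+1}$ in $\mathbb Q[[\xi_1,\dots,\xi_r]]$. In the quotient, every monomial with all exponents at most $n$ has an integer coefficient. To make this explicit, put $\xi_i=4v_i$ and
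$$
\Gamma=\sum_\alpha\Gamma_\alpha v^\alpha:=\mathsf V(v)\prod_{i,j}(1+v_i+v_j)\prod_i(1+v_i)^{-\gamma}\in\Z[[v_1,\dots,v_r]].
$$
If all $\alpha_i<n$, then $2^\mu4^{\binom r2+r^2-r\gamma-|\alpha|}\Gamma_\alpha$ is an integer. That is,
\begin{equation}\label{eq-mu}
\mu\ge2r\gamma+2|\alpha|-3r^2+r-\nu(\Gamma_\alpha).
\end{equation}

\textbf{STEP 3:} A coefficient of small valuation.

Take $t$ and $L$ from Proposition \ref{prop-hankel}, and let $j_1<\dots<j_r$ be the columns of the minor it provides. With $w_i=v_i(1+v_i)$, put $S=\det(w_i^{j_a})/\mathsf V(w)$. This is an integer polynomial of degree at most $rt$ in $w$, hence of degree at most $2rt$ in $v$. We have
$$
w_i-w_j=(v_i-v_j)(1+v_i+v_j),\qquad dw_i=(1+2v_i)\,dv_i.
$$
Changing variables in the formal residue at the origin therefore gives
\begin{align*}
\Res\ \Gamma\,\mathsf V(v)S\prod_i\frac{dv_i}{v_i^n}
&=\Res\ \mathsf V(w)\det(w_i^{j_a})\prod_i\frac{(1+v_i)^{-\beta}\,dw_i}{w_i^n}\\
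&=\pm r!\,\det(c_{n-1-i-j_a})_{0\le i<r,\ 1\le a\le r},
\end{align*}
where the last equality comes from expanding the two determinants.

The right side has valuation at most $r+rL$. The left side is an integer combination of coefficients $\Gamma_\alpha$ with all $\alpha_i<n$ and $|\alpha|\ge r(n-1)-\binom r2-2rt$. One of these coefficients must have valuation at most $r+rL$, and \eqref{eq-mu} yields
$$
\mu\ge2r(\gamma+n)-4r^2-r(4t+L+1).
$$
Since $m\ge2\mu-1$ and $\gamma+n\ge\frac32(N-3)$, we conclude that $m\ge6rN-8r^2-CrN^{3/4}$.
\end{proof}

\subsection{Lower bounds for bounded rank}

\begin{proposition}\label{prop-bounded}
Fix $s\ge1$. If $F:\Sigma_s\to\R^m$ is separating, then
$$m\ge3sN-O_s(\log^2N).$$
\end{proposition}

\begin{proof}
We use the notation of Theorem \ref{thm-morava}. Let $A\le N/2$ and $B\le N$ be positive integers, to be chosen in Step 3.

\textbf{STEP 1:} A relation in $R$.

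Now let $u_i,y_i,y_i'$ be the real columns of $U,Y,Y'$, for $1\le i\le s$. Restrict $u_i$ to a fixed subspace $\R^{2A}=\C^A$ of $\R^N$, and $(y_i,y_i')$ to a fixed subspace $\R^{2B}=\C^B$ of $\R^{2N}$. Let $G=(\Z/2)^{s+1}$ act on $u_i$ by $\chi_i$ and on $(y_i,y_i')$ by $\chi_0\chi_i$. Let $\mathcal X$ be the product of the $s$ spheres $\n{u_i}=1$ and the unit sphere in $(Y,Y')$. The corresponding Euler classes are
$$
f_i=x_i^A\quad(1\le i\le s),\qquad f_{s+1}=\prod_{i=1}^s(x_0+_Ex_i)^B.
$$
They form a system of parameters in the regular local ring $R$, hence a regular sequence there.

By Lemma \ref{lem-test}, the functions $\Phi$, $u_i\cdot u_j$ ($i<j$) and $u_i\cdot y_j$ (all $i,j$) have no common zero on $\mathcal X$. Regarding them as complex valued, we see that $x_0^\mu w_0$ vanishes in $h_G^0(\mathcal X)$. Here $w_0$ is the product of the Euler classes of the nontrivial characters $\chi_i\chi_j$ ($i<j$) and $\chi_0\chi_i\chi_j$.

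Call a $\Lambda$-module \emph{negligible} if it is annihilated by $\omega^c$, with $\omega$ as in \eqref{eq-omega} and $c$ depending only on $s$. Call a homomorphism a \emph{near isomorphism} if its kernel and cokernel are negligible. Equivalently, it has a two-sided inverse up to multiplication by such a power of $\omega$. Near isomorphisms are closed under composition, and they induce near isomorphisms on the kernels and cokernels of multiplication by any element of $\Lambda$.

Let $\Lambda_j=\Lambda/(f_1,\dots,f_j)$, and let $H_j^*$ be the value of $h_G^*$ on the product of the first $j$ spheres. We claim that $H_j^1$ is negligible and that $\Lambda_j\to H_j^0$ is a near isomorphism. This is clear for $j=0$. Assume it for some $j\le s$. Multiplication by $f_{j+1}$ is injective on $R/(f_1,\dots,f_j)$, so its kernel on $\Lambda_j$ lies in $J\Lambda_j$ and is negligible. Its kernel on $H_j^0$ is then negligible too. The sequences \eqref{eq-gysin} now show that $H_{j+1}^1$ is negligible and that $H_j^0/f_{j+1}\to H_{j+1}^0$ is a near isomorphism. So is $\Lambda_{j+1}\to H_j^0/f_{j+1}$, which completes the induction.

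Taking $j=s+1$, we obtain a nonzero element $w_1=\omega^cw_0$ of $R$, depending only on $s$, with $w_1x_0^\mu\in(f_1,\dots,f_{s+1})R$.

We have $x_0+_Ex_i=x_i+a_ix_0$ for a unit $a_i$. Replacing $x_i$ by $-x_i/a_i$ for $i\ge1$, we get another regular system of parameters, in which $f_{s+1}$ is a unit times $\prod_i(x_0-x_i)^B$. Put
$$
b_j=\binom{B+j-1}j,\qquad g_i=\sum_{j=0}^{A-1}b_j\,x_i^jx_0^{A-1-j}.
$$
The binomial series gives $g_i(x_0-x_i)^B\equiv x_0^{A+B-1}\pmod{x_i^A}$. Therefore
\begin{equation}\label{eq-monomial}
w_1x_0^\mu g_1\cdots g_s\in\big(x_1^A,\dots,x_s^A,\ x_0^{s(A+B-1)}\big).
\end{equation}

\textbf{STEP 2:} Leading monomials.

Give $x_0,\dots,x_s$ weights in $(\frac12,1]$ that are linearly independent over $\mathbb Q$, so that distinct monomials have distinct weights. Let $g\in R$ be nonzero. By Krull's intersection theorem, there is a heaviest monomial $x^\alpha$ such that $g$ lies in the ideal generated by $x^\alpha$ and all heavier monomials. Then $g$ is a unit times $x^\alpha$ plus an $R$-combination of heavier monomials. We call a monomial with this last property a \emph{leading monomial} of $g$. Leading monomials multiply.

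If $g$ lies in an ideal generated by monomials, then one of the generators divides its leading monomial $x^\alpha$. Indeed, $x^\alpha$ lies in the ideal generated by those generators and by the heavier monomials. If none of them divided $x^\alpha$, we would have $x^\alpha\in(x_0^{\alpha_0+1},\dots,x_s^{\alpha_s+1})$, which is false for a regular system of parameters.

Fix an integer $c_s$ with $2,w_1\notin\mathfrak m^{c_s}$. Whatever the weights, the leading monomials of $2$ and $w_1$ have weight less than $c_s$, and hence degree less than $2c_s$. Since $2\in\mathfrak m$, the weight $\tau$ of its leading monomial exceeds $\frac12$.

\textbf{STEP 3:} Choice of the parameters.

Put $D=2c_s(1+s\log_22N)$, and let $q$ be a power of two with $D<q\le2D$. We may assume $N\ge2q$. Let $A\le N/2$ and $B\le N$ be the largest possible multiples of $q$. Give $x_0$ the weight $1$, and give $x_i$ a weight $1-\delta_i$ with $\frac1{4q}<\delta_i<\frac1{2q}$.

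The terms of $g_i$ have distinct leading monomials, because the degree of such a monomial determines $\nu(b_j)$, and the monomial then determines $j$. So the leading monomial of $g_i$ comes from the index $j=j_i$ that minimizes $\tau\nu(b_j)-\delta_ij$. By Kummer's theorem $\nu(b_j)\le\log_22N$. Comparison with $j=A-1$ thus gives
$$
A-1-j_i\le4qc_s\log_22N.
$$

We claim that $q$ divides $j_i$. Let $j=j'+j''$ with $q\mid j'$ and $0<j''<q$. Then
$$
\frac{b_j}{b_{j'}}=\prod_{a=1}^{j''}\frac{B+j'+a-1}{j'+a},\qquad\text{so}\qquad\nu(b_j)-\nu(b_{j'})=\nu(B+j')-\nu(j'')\ge1.
$$
As $\tau>\frac12>\delta_ij''$, the index $j'$ gives a lighter term than $j$. This proves the claim, and so $j_i\le A-q$.

The element in \eqref{eq-monomial} has a leading monomial equal to
$$
x_0^\mu\prod_ix_i^{j_i}x_0^{A-1-j_i}
$$
times a monomial of degree at most $D$. For $i\ge1$ its exponent of $x_i$ is at most $A-q+D<A$. By Step 2, its exponent of $x_0$ must be at least $s(A+B-1)$. Hence
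$$
\mu\ge s(A+B-1)-D-4sqc_s\log_22N=\tfrac32sN-O_s(\log^2N),
$$
and $m\ge2\mu-1$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
The upper bound is Theorem \ref{thm-stable} with $\varepsilon=1/d(N,s)$. For the lower bound, note that $3sN-2s^2\ge2sN$. Proposition \ref{prop-large} therefore gives the assertion once $s\ge C/\varepsilon$ and $N^{1/4}\ge C/\varepsilon$. The finitely many remaining values of $s$ are covered, for large $N$, by Proposition \ref{prop-bounded}.
\end{proof}

\subsection{Relation to linear measurements}\label{sec-linear}

Some linear map into $\R^{4s(N-s)}$ is injective on $\Sigma_s$ \cite[Thm. 2.1]{ENP}. If $N=2^k+s$ with $k\ge1$ and $s\le N/2$, no linear map into a smaller space is \cite[Thm. 3.1]{Xu}. Together with Theorems \ref{thm-stable} and \ref{thm-main}, this gives the following.

\begin{corollary}
Let $N=2^k+s$ with $N>(5s+3)/2$. Then $m(N,s)$ is smaller than the least number of linear measurements that determine all matrices in $\Sigma_s$. The ratio of the two numbers tends to $3/4$ as $s/N\to0$. Any fixed ratio above $3/4$ is attained, for small $s/N$, by a scheme satisfying \eqref{eq-stable} with a constant independent of $N$ and $s$.
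\end{corollary}

For example, $5\times5$ matrices of rank at most one require $16$ linear measurements, while $15$ continuous ones suffice. The failure of smoothness of $|X|$ at the origin is essential for stability. If $F$ satisfies the lower estimate in \eqref{eq-bilip} and is differentiable at $0$, then rescaling shows that its derivative is a linear map injective on $\Sigma_s$.

For sparse vectors there is no such saving, by the classical argument of van Kampen and Flores. Take a unit vector $x\in\R^{2s+1}$ whose coordinates sum to zero, subtract its median from each coordinate, and let $x^+$ and $x^-$ be the positive and negative parts of the result. These are distinct $s$-sparse vectors, and they are exchanged when $x$ changes sign. If $F$ is continuous and injective on $s$-sparse vectors, then $F(x^+)-F(x^-)$ is an odd map from $S^{2s-1}$ to $\R^m\setminus\{0\}$. The Borsuk--Ulam theorem gives $m\ge2s$.

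Two questions are not settled here. First, we do not know whether the reconstruction in Theorem \ref{thm-stable} can be carried out efficiently. Second, when $s/N\to x\in(0,\frac12]$, our bounds and the linear one only place $m(N,s)/(sN)$ asymptotically between $3-2x$ and $\min\{3-\frac32x,\,4-4x\}$. These agree as $x\to0$ and at $x=\frac12$, where essentially no compression is possible. Their ratio is largest at $x=\frac25$, where it equals $12/11$.

\end{document}
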